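\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vp}{\mathbf p}
\newcommand{\vq}{\mathbf q}
\newcommand{\vu}{\mathbf u}
\newcommand{\Fin}{F^{\mathrm{in}}}
\newcommand{\Fout}{F^{\mathrm{out}}}
\DeclareMathOperator{\osc}{osc}

\title{Approximate GCDs of any prescribed degree in almost linear time,
at fixed precision, for polynomials of equal or close degrees}
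\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two polynomials of degree at most $d$ and an integer $k$, the approximate
GCD problem asks for the nearest pair of polynomials of degree at most $d$, for
the Euclidean norm of the coefficients, with a common divisor of degree at least
$k$. The published algorithms that reach the global optimum on all inputs are
exponential in $k$. We show that for an input of norm at most $1$ and for every
$k$, the optimum can be reached up to an additive error $2^{-m}$,
deterministically, in $2^{O(m^3)}d^{1+o(1)}$ bit operations. The polynomials are
returned through their roots. No assumption is made on the conditioning of the
input or on its distance to a solution. The result holds over the reals and over
the complex numbers, and for any fixed number of polynomials. If the degree
bounds of the polynomials differ by $s$, the same bound holds with
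$m+\log(s+2)$ in place of $m$.

The proof rests on two ways of moving the roots without losing the common
divisor. The first one spreads them evenly along the unit circle, with a
polylogarithmic discrepancy at all scales. The second one makes the polynomials
exponentially small near the cuts of a hyperbolic decomposition of the plane.
The two sides of a cut then interact through $O((m+\log\log d)^3)$ bits, and the
optimum is found by dynamic programming.
\end{abstract}

\section{Introduction}

The greatest common divisor of two polynomials of degree $d$ can be computed
with a quasi-linear number of exact arithmetic operations. This is of no help
when the coefficients are known only up to a finite precision, since almost
every perturbation makes the polynomials coprime. After the work of
Sch\"onhage~\cite{S85}, the problem was recast as an optimization
problem~\cite{CGTW95,KL98}: find the nearest polynomials that have a common
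divisor of a given degree. In this form it is a central problem of
symbolic-numeric computation, with applications to blind deconvolution, system
identification and control (see the references in~\cite{Z11,UM17}). It is not
convex, and the methods that are guaranteed to reach its global optimum are
exponential in the degree of the divisor.

The situation is very different for evaluation and root finding.
Moroz~\cite{M21} showed that at a fixed precision, a polynomial of degree $d$
can be replaced by polynomials of small degree on the disks of a
\emph{hyperbolic covering}, whose radii decrease geometrically toward the unit
circle. He deduced that evaluating a polynomial on $d$ points, and isolating its
roots when they are well-conditioned, take a number of bit operations
quasi-linear in $d$. This suggests the following question. To our knowledge, it
has no answer in the literature even if we only ask for a time polynomial
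in~$d$.

\begin{quote}
Given two polynomials of degree $d$ and of norm at most $1$, and any integer
$k$, can we find the nearest pair with a common divisor of degree at least $k$,
up to a constant additive error, with a number of bit operations almost linear
in $d$?
\end{quote}

We answer this question positively (Section~\ref{sec:introgcd}). We keep the
geometry of the hyperbolic covering, but we use it to describe the
\emph{unknown} polynomials instead of the input. For this description to be
short, we prove that the roots of a nearly optimal solution can be assumed to be
very evenly distributed (Sections~\ref{sec:introflat} and~\ref{sec:flat}). The
search space is built in Section~\ref{sec:admissible}, the data structure in
Section~\ref{sec:sketch}, and the algorithm in Section~\ref{sec:algorithm}.

\subsection{Approximate GCD}
\label{sec:introgcd}

Let $\K$ be $\R$ or $\C$ and let $\ell\ge2$ be a fixed integer. We are given
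degree bounds $d=d_1\ge\dots\ge d_\ell\ge1$, and we let $s=d_1-d_\ell$. For a
tuple of polynomials $\vf=(f_1,\dots,f_\ell)$, we denote by $\|\vf\|$ the
Euclidean norm of the vector of all its coefficients.

\begin{Definition}
For $0\le k\le d_\ell$, let $\mathcal G_k$ be the set of tuples
$\vp\in\K[X]^\ell$ such that $\deg p_i=d_i$ for all $i$ and
$\deg\gcd(p_1,\dots,p_\ell)\ge k$. For $\vf\in\K[X]^\ell$ with
$\deg f_i\le d_i$, we let
\[
\Delta_k(\vf)=\inf_{\vp\in\mathcal G_k}\|\vf-\vp\|.
\]
\end{Definition}

The infimum is unchanged if we allow nonzero $p_i$ of degree less than $d_i$,
since we can perturb the cofactors. The coefficients of $\vf$ are given as
fixed-point binary numbers, of which only the leading bits are read.

\begin{Theorem}
\label{thm:main}
Let $\vf\in\K[X]^\ell$ with $\deg f_i\le d_i$ and $\|\vf\|\le1$, and let
$0\le k\le d_\ell$ and $m\ge1$ be integers. Algorithm~\ref{alg:main} is
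deterministic and returns a tuple $\vp\in\mathcal G_k$ such that
\[
\|\vf-\vp\|\le\Delta_k(\vf)+2^{-m},
\]
together with an approximation of $\Delta_k(\vf)$ with error at most $2^{-m}$,
in
\[
d\cdot 2^{O\left((m+\log(s+2)+\log\log(d+2))^3\right)}
\]
bit operations. Each $p_i$ is given by its leading coefficient and its roots,
and at least $k$ common roots are marked. In particular, if the degree bounds
are equal, the cost is $2^{O(m^3)}d^{1+o(1)}$.
\end{Theorem}

The numbers in the output are given exactly, as $\exp(t+2\pi\ii\alpha)$ with $t$
and $\alpha$ rational. The time is $d^{1+o(1)}$ as long as $m+\log(s+2)$ is in
$o((\log d)^{1/3})$, and it is polynomial in $d$ as long as this quantity is in
$O((\log d)^{1/3})$.

\begin{Remark}
The other classical formulation, the $\varepsilon$-GCD, asks for the largest
degree $k^*$ of a common divisor over all the perturbations of norm at most
$\varepsilon$. We can run the algorithm with precision $m+2$ and find by
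bisection a degree $k$ whose estimate is at most $\varepsilon+2^{-m-2}$, and
such that $k=d_\ell$ or the estimate for $k+1$ is larger than this threshold.
Within the same complexity bound, we get a common divisor of degree at least
$k^*$ for a perturbation of norm at most $\varepsilon+2^{-m}$.
\end{Remark}

\begin{Remark}
The error in Theorem~\ref{thm:main} is additive. If $s$ is a power of $d$, or if
$m$ is of order $\log d$, the bound is only quasi-polynomial. The constants are
very large, and we do not propose the algorithm for practical use.
\end{Remark}

In the literature, the case $k=1$ is well understood, since it is a minimization
over a single complex number. Karmarkar and Lakshman~\cite{KL98} solve it in
polynomial time, and Ch\`eze, Galligo, Mourrain and Yakoubsohn~\cite{CGMY11}
give a certified subdivision method. For general $k$, the algorithm
of~\cite{KL98} is exponential in $k$. Emiris, Galligo and Lombardi~\cite{EGL97}
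certify the degree of an $\varepsilon$-GCD when the singular values of the
subresultant matrices have a sufficient gap. Pan~\cite{P01} uses matchings to
solve a different problem, where the perturbation is measured on the roots. The
methods used in practice are local iterations~\cite{Z11,T13,SS16,UM17}, whose
guarantees require a starting point close enough to a regular solution.
Theorem~\ref{thm:main} needs no hypothesis of this kind, and its cost does not
depend on $k$, which can be any fraction of $d$.

\paragraph{Main idea of the proof of Theorem~\ref{thm:main}.}
We search for the roots of the $p_i$, so that the constraint on the GCD becomes
a counting constraint. The values of $p_i$ on the unit circle depend on its
roots through a logarithmic potential. As in the fast multipole
method~\cite{GR87}, a group of roots acts on distant points only through a short
series expansion. We arrange the cells of a hyperbolic covering in a tree, we
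enumerate all the possible values of these expansions, and we optimize by
dynamic programming.

Done directly, this is not polynomial in $d$, even for a constant $m$. There are
two obstacles. First, the potential can be as large as $d$, so that one
expansion takes about $\log^2d$ bits. Theorem~\ref{thm:flat} below reduces the
potential to a polylogarithmic size. Second, the two sides of a cut of the tree
interact at about $\log d$ different scales, and each scale has its own
expansion. To handle this, we move the roots of all the $p_i$ by the same
homeomorphism of the plane. This preserves the common roots. For a suitable
homeomorphism, it also multiplies each $p_i$, up to a small change of variable,
by a factor that is exponentially small near the cuts and close to $1$ away from
them. The values near the cuts can then be ignored, and only
$O(m+\log\log d)$ scales remain when $s=0$. Averaging over a few shifts of the
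tree shows that the polynomials change little. The scheme of shifting a
decomposition and patching the solution along its cuts comes from combinatorial
approximation algorithms~\cite{HM85,A98}.

\subsection{Equidistribution of the roots}
\label{sec:introflat}

For an arc $I$ of the unit circle, with or without its endpoints, we denote its
length by $|I|$, and we let
\[
Q(I,\rho)=\{e^ty \mid y\in I,\ -\rho\le t\le\rho\}.
\]

\begin{Theorem}
\label{thm:flat}
Let $\vp\in\mathcal G_k$ with $\|\vp\|\le1$, let $0<\delta\le1$, and let
$B=\log(1/\delta)+(s+2)\log(d+2)$. There exists $\vq\in\mathcal G_k$ with
$\|\vp-\vq\|\le\delta$ such that for all $i$:
\begin{itemize}
\item the leading coefficient $c$ and the roots $\zeta$ of $q_i$ satisfy
$\bigl|\log|c|\bigr|=O(B)$ and $\bigl|\log|\zeta|\bigr|=O(B)$;
\item whenever $|I|\le\rho\le1$, the number of roots of $q_i$ in $Q(I,\rho)$ is
$d_i|I|/(2\pi)+O(B\log(d+2))$.
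\end{itemize}
\end{Theorem}

Moroz proved that a polynomial with many roots in one disk of the hyperbolic
covering is ill-conditioned~\cite[Theorem 4]{M21}, and discrepancy bounds under
related hypotheses go back to Erd\H os and Tur\'an~\cite{ET50} and
Blatt~\cite{B92}. For a single polynomial, a random perturbation is enough to
disperse such clusters. But a random perturbation destroys the GCD. The point of
Theorem~\ref{thm:flat} is that the roots can be dispersed inside
$\mathcal G_k$, however ill-conditioned the divisor and the cofactors are.

\paragraph{Main idea of the proof of Theorem~\ref{thm:flat}.}
Write $p_i=hu_i$. With a maximal volume argument, we split the roots of unity in
two sets, one adapted to $h$ and the other to the cofactors. This gives
polynomials $\xi$ and $\xi_i$ such that $\xi u_i$ and $h\xi_i$ have moderate
norms, and such that $\xi\xi_i$ is nowhere very small away from the unit circle.
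We take $q_i=(h+\eta\xi)(u_i+\eta\xi_i)$ for a small random $\eta$, and we count
its roots with the argument principle.

\section{Preliminaries}

\subsection{Notations}

We denote by $\T$ the unit circle with its uniform probability measure, by
$D(z,r)$ the closed disk of center $z$ and radius $r$, and by $\bar p$ the
polynomial $p$ with conjugated coefficients. Roots are counted with
multiplicity. We let $\ee(\alpha)=e^{2\pi\ii\alpha}$, and we say that $\alpha$
is the angle \emph{in turns}. Two points of $\T$ that are $\delta\le1/2$ turns
apart are at a distance between $4\delta$ and $2\pi\delta$. Moreover,
\begin{equation}
\label{eq:ray}
|z-ty|\ge|z-y|/2\qquad\text{for $z,y\in\T$ and $t\ge0$,}
\end{equation}
since $|ty-y|\le|ty-z|$. We write $a\approx_\varepsilon b$ if $a=be^\theta$ for
a complex number $\theta$ with $|\theta|\le\varepsilon$.

Let $N$ be the even number in $\{d+1,d+2\}$ and let $J=\lceil\log_2N\rceil$. The
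$N$-th roots of unity are called the \emph{samples}, and their set is $\Omega$.
For $\deg p<N$, Parseval's identity reads
\begin{equation}
\label{eq:parseval}
\|p\|^2=\int_\T|p|^2=\frac1N\sum_{x\in\Omega}|p(x)|^2.
\end{equation}

All our parameters are powers of the even integer $\Lambda=C_02^m(s+2)J$, where
$C_0$ is a large enough integer constant. We let $\mu=\log_2\Lambda$ and
\[
A=\Lambda^3,\quad H=\Lambda^6,\quad M=\Lambda^{15},\quad R=\Lambda^{20},\quad
\Gamma=\Lambda^{35},\quad\varepsilon=\Lambda^{-6}.
\]
The constants in $O(\cdot)$ depend only on $\ell$, and $C_0$ is chosen after
them. In particular, it is enough to prove Theorem~\ref{thm:main} with an error
$O(1/\Lambda)$ and a cost $N2^{O(\mu^3)}$.

\subsection{Fast evaluation on the samples}

The algorithm accesses its input only through the following classical result.

\begin{Proposition}[{\cite[\S3]{S82}, see also \cite[Proposition 2]{M21}}]
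\label{pro:fft}
If $\deg f<N$, $\|f\|\le1$ and $b\ge\log_2(N+1)$, the values of $f$ on $\Omega$
can be computed with an error at most $2^{-b}$ in $Nb\log^{O(1)}(Nb)$ bit
operations.
\end{Proposition}

\subsection{Two analytic estimates}

Both estimates are standard, and we recall their proofs. The first one is a form
of Backlund's lemma (see~\cite[\S9.4]{T86}).

\begin{Lemma}
\label{lem:backlund}
Let $\Phi$ be holomorphic near $D(y,2r)$, with $\Phi(y)\ne0$ and
$|\Phi|\le e^B|\Phi(y)|$ on this disk, where $B\ge1$. Along a segment of
$D(y,r)$ on which $\Phi$ does not vanish, the argument of $\Phi$ changes by
$O(B)$.
\end{Lemma}
\begin{proof}
By Jensen's formula, $\Phi$ has $O(B)$ zeros $a$ in $D(y,3r/2)$. Divide
$\Phi(z)/\Phi(y)$ by the factors $(z-a)/(y-a)$, which have modulus at least
$1/3$ for $|z-y|=2r$. The quotient is bounded by $e^{O(B)}$, is $1$ at $y$, and
has no zero in $D(y,3r/2)$. By the Borel--Carath\'eodory inequality, its
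logarithm is $O(B)$ on $D(y,r)$. Each linear factor contributes at most $\pi$.
\end{proof}

\begin{Lemma}
\label{lem:maximal}
If $\deg p<N$, the function $p^*(z)=\max_{D(z,1/N)}|p|$ satisfies
$\int_\T(p^*)^2=O(\|p\|^2)$.
\end{Lemma}
\begin{proof}
By the mean value inequality,
$p^*(z)^2\le\frac{N^2}\pi\iint_{D(z,2/N)}|p|^2$. Integrating over $z$, we get
$O(N)$ times the area integral of $|p(y)|^2$ on the ring
$\bigl||y|-1\bigr|\le2/N$. On each circle of this ring, the mean of $|p|^2$ is
at most $e^4\|p\|^2$.
\end{proof}

\section{Equidistribution of the roots}
\label{sec:flat}

\subsection{Splitting the roots of unity}

The following lemma uses weighted Fekete points, or equivalently a submatrix of
maximal volume~\cite{GT01}. We choose these points among the samples, so that
the remaining samples define a complementary factor.

\begin{Lemma}
\label{lem:split}
Let $\vu=(u_1,\dots,u_\ell)$ be polynomials without common root, with
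$\deg u_i\le d_i-k$. There exist $y_0\in\Omega$ and $\xi,\xi_0\in\C[X]$ with
$\deg\xi=k$ such that
\[
\xi\xi_0=\frac{X^N-1}{X-y_0},\qquad\|\xi\vu\|\le1,\qquad
\|g\xi_0\|\le N^{3/2}\|g\vu\|\quad\text{for all $g$ of degree at most $k$.}
\]
\end{Lemma}
\begin{proof}
Let $U(x)=(\sum_i|u_i(x)|^2)^{1/2}>0$. Choose a set $Y$ of $k+1$ samples that
maximizes $\prod_{y\in Y}U(y)\prod_{\{y,y'\}\subset Y}|y-y'|$. Let
$L=\prod_{y\in Y}(X-y)$, and for $y\in Y$ let
\[
\gamma_y=L'(y)U(y),\qquad L_y=\frac{L}{\gamma_y(X-y)}.
\]
For $x\in\Omega\setminus Y$, the number $|L_y(x)|U(x)$ is the factor by which
the maximized product changes when $y$ is replaced by $x$, so it is at most $1$.
For $x\in Y$ it is $0$ or $1$. Thus $\|L_y\vu\|\le1$ by~\eqref{eq:parseval}.

Choose $y_0\in Y$ with $|\gamma_{y_0}|$ minimal, and let $\xi=L_{y_0}$ and
$\xi_0=\gamma_{y_0}(X^N-1)/L$. Then
$L_y\xi_0=(\gamma_{y_0}/\gamma_y)(X^N-1)/(X-y)$ has norm at most $\sqrt N$.
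Lagrange's formula gives $g=\sum_yg(y)U(y)L_y$. Finally
$\sum_y|g(y)|U(y)\le N\|g\vu\|$, by the Cauchy--Schwarz inequality
and~\eqref{eq:parseval}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

\paragraph{The perturbation.}
Write $\vp=h\vu$, where $h\in\K[X]$ is the GCD. Increasing $k$ if needed, we
assume that $\deg h=k$, and we apply Lemma~\ref{lem:split}. Let
$s_i=N-1-d_i\le s+1$. Since $\deg\xi_0=N-1-k\ge s_i$, we can choose a monic
divisor $V_i$ of $\xi_0$ of degree $s_i$. Let $\xi_i=N^{-s_i}\xi_0/V_i$, which
has degree $d_i-k$.

If a polynomial of degree less than $N$ is divisible by $X-x$ with $|x|=1$, the
coefficients of the quotient are bounded by the $1$-norm of the polynomial. So
the division multiplies the Euclidean norm by at most $N$. Hence
\begin{equation}
\label{eq:xi}
\|g\xi_i\|\le N^{3/2}\|g\vu\|\qquad\text{if $\deg g\le k$.}
\end{equation}

Let $\chi=1$ if $\K=\R$ and $\chi=0$ otherwise. For $\eta\in\C$, define
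\begin{equation}
\label{eq:q}
q_i=(h+\eta\xi+\chi\bar\eta\bar\xi)\,(u_i+\eta\xi_i+\chi\bar\eta\bar\xi_i)\in\K[X].
\end{equation}
We have $\|g\vu\|\le1$ for $g=h$ and $g=\xi$, and also for $g=\bar\xi$ if
$\K=\R$. Expanding~\eqref{eq:q} and using~\eqref{eq:xi} and its conjugate, we
get $\|\vq-\vp\|\le\delta$ for $|\eta|\le\eta_0:=\delta/(8\sqrt\ell N^{3/2})$.

\paragraph{Lower bounds.}
Call \emph{test points} the $O(N^2)$ numbers
$\omega\in\frac1N(\frac12+\Z[\ii])$ with $|\omega|\le10$. For $z=e^\omega$ we
have $|z^N-1|\ge\frac13\max(1,|z|)^N$, so
\[
|\xi(z)\xi_i(z)|=\frac{N^{-s_i}|z^N-1|}{|z-y_0|\,|V_i(z)|}
\ge e^{-O(B)}\max(1,|z|)^{d_i}.
\]
The leading and the constant coefficients of $\xi\xi_i$ have modulus $N^{-s_i}$.

Consider one of the two factors in~\eqref{eq:q}, and either its value at such a
point $z$, or its constant coefficient, or its coefficient of degree $k$
(resp.\ $d_i-k$). This number has the form $a+\eta b+\bar\eta b'$, where $b$ is
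the corresponding number for $\xi$ (resp.\ $\xi_i$). The $\R$-linear map
$\eta\mapsto\eta b+\bar\eta b'$ has norm at least $|b|$. So the $\eta$ with
$|a+\eta b+\bar\eta b'|<\tau|b|$ lie in a strip of width $2\tau$. There are
$O(N^2)$ such strips, and for some $\tau$ of order $\eta_0/N^2$ they do not
cover $D(0,\eta_0)$. We choose $\eta$ in this disk outside of them. Then
\begin{equation}
\label{eq:lower}
|q_i(e^\omega)|\ge e^{-O(B)}\max(1,|e^\omega|)^{d_i}
\qquad\text{at all the test points,}
\end{equation}
and the coefficients of degree $0$ and $d_i$ of $q_i$ have modulus at least
$e^{-O(B)}$. In particular both factors have full degree, and
$\vq\in\mathcal G_k$. Since $\|q_i\|\le2$, Cauchy's root bound for $q_i$ and for
its reverse gives the first item of the theorem.

\paragraph{Counting the roots.}
Write $\omega=t+\ii\theta$, and let $\Phi_-(\omega)=q_i(e^\omega)$ and
$\Phi_+(\omega)=e^{-d_i\omega}q_i(e^\omega)$. We have $|\Phi_-|=O(\sqrt N)$ for
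$t\le5/N$, and $|\Phi_+|=O(\sqrt N)$ for $t\ge-5/N$. The roots in $Q(I,\rho)$
correspond to the zeros of $\Phi_-$ in a rectangle $|t|\le\rho$,
$\theta_0\le\theta\le\theta_0+|I|$, with $0\le\theta_0<2\pi$. Moving its sides
by an arbitrarily small amount, we can assume that there is no zero on its
boundary.

Cut the boundary in $O(\log N)$ segments, each contained in one of the
half-planes $\pm t\ge0$, and of length at most $\max(t_0/8,1/N)$, where $t_0$ is
the distance from the segment to the line $t=0$. For such a segment, take a test
point $y$ of the same half-plane at distance at most $1/N$ from it, and let $r$
be its length plus $1/N$. The segment lies in $D(y,r)$, and $D(y,2r)$ enters the
other half-plane by at most $5/N$. By~\eqref{eq:lower} and
Lemma~\ref{lem:backlund}, the argument of the corresponding function $\Phi_\pm$
changes by $O(B)$ along the segment. On the part of the boundary where $t\ge0$,
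the argument of $\Phi_-/\Phi_+=e^{d_i\omega}$ increases by $d_i|I|$. The
argument principle gives the second item. \qed

\section{The search space}
\label{sec:admissible}

\subsection{Shifted hyperbolic trees}

Let $P$ be the smallest prime $P\ge\Lambda^3$ that does not divide $N$. Since
$N$ has at most $J$ prime factors, $P\le2\Lambda^3$. A \emph{shift} is a number
$\beta=b/P$ with $0<b<P$. All the following objects depend on a shift.

\begin{Definition}
\label{def:tree}
For $1\le j\le J$, the \emph{cuts of level $j$} are the points
$\ee(\pm\beta+a2^{-j})$ for $a\in\Z$. They are not samples, and they divide
$\Omega$ into nonempty classes of consecutive samples. A \emph{node of level
$j$} is an arc $I$ obtained as the union of the half-open arcs of length
$2\pi/N$ centered at the samples of one class. We let $x_I$ be its midpoint,
$\rho_I=2^{-j}$ and $Q_I=Q(I,\rho_I)$. The only node of level $0$ is $\T$, with
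$x_\T=1$, $\rho_\T=1$ and $Q_\T=Q(\T,A)$.

The children of a node are the nodes of the next level that it contains. The
\emph{cell} $C_I$ is the set $Q_I$ minus the sets $Q_{I'}$ of its children.
\end{Definition}

The tree has $O(N)$ nodes, each with at most $4$ children. The leaves have level
$J$, and a leaf $I$ contains the single sample $x_I$. Each $Q_I$ is the disjoint
union of the cells of the subtree of $I$. These cells play the role of the disks
of the hyperbolic covering of~\cite{M21} and of their inverses. For $I\ne\T$ we
have $|I|\le6\pi\rho_I$ and $Q_I\subset D(x_I,11\rho_I)$. If $I$ is not a leaf,
$C_I$ is at distance at least $\rho_I/3$ from $\T$. Up to the endpoints of the
arcs, the tree is invariant under conjugation, and $I=\bar I$ exactly when $I$
contains $1$ or $-1$.

The influence of a node on a point $z\in\C$ is measured by
\[
w_I(z)=\frac{\rho_I}{\rho_I+|z-x_I|}.
\]
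If $I'$ is a child of $I$, then $w_{I'}\le12w_I$. An arc of length $2^{-j}$
contains $O(1)$ points $x_I$ of level $j$. So by~\eqref{eq:ray}, the weights of
level $j$ add up to $O(j+1)$, and
\begin{equation}
\label{eq:weights}
\sum_Iw_I(z)=O(J^2)\qquad\text{for all $z\in\C$.}
\end{equation}

We will compare sums over two multisets with the following lemma, where
$\osc_QG$ stands for $\sup_{\zeta,\zeta'\in Q}|G(\zeta)-G(\zeta')|$.

\begin{Lemma}
\label{lem:sum}
Let $Z\subset Q_\T$ and $Z'\subset\T$ be finite multisets, where $Z'$ has at
most two points in each leaf. Assume that
$|\#(Z\cap Q_I)-\#(Z'\cap I)|\le K$ for all the nodes $I$, with $K\ge1$. Then
each cell contains at most $5K$ points of $Z$, and for any function
$G:Q_\T\to\C$,
\begin{equation}
\label{eq:sum}
\Bigl|\sum_{Z}G-\sum_{Z'}G\Bigr|=O(K)\Bigl(\sup|G|+\sum_I\osc_{Q_I}G\Bigr).
\end{equation}
Let $G(\zeta)=\log\max(|z-\zeta|,r)$, with $|z|\le10$ and $e^{-A}\le r\le1$.
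Then the bound~\eqref{eq:sum} is $O(KAJ^2)$ for $G$, and also for the product of
$G$ with the indicator function of a set $Q_I$ or of its complement.
\end{Lemma}
\begin{proof}
Let $b_I=\#(Z\cap Q_I)-\#(Z'\cap I)$. The number of points of $Z$ in $C_I$ is at
most $K+2$ for a leaf, and otherwise it is $b_I-\sum_{I'}b_{I'}\le5K$, where
$I'$ ranges over the children of $I$. Let
$\Sigma_I=\sum_{Z\cap Q_I}G-\sum_{Z'\cap I}G-b_IG(x_I)$. Then
$\Sigma_I-\sum_{I'}\Sigma_{I'}$ is a combination of values of $G$ on $Q_I$,
whose coefficients add up to $0$ and have absolute values adding up to $O(K)$.
So it is $O(K\osc_{Q_I}G)$. Summing over $I$ gives~\eqref{eq:sum}.

For the logarithm, we have $\sup|G|=O(A)$. If $|z-x_I|\ge22\rho_I$, then
$\osc_{Q_I}G=O(\rho_I/|z-x_I|)$, and otherwise $w_I(z)\ge1/23$. In both cases
$\osc_{Q_I}G=O(Aw_I(z))$, and we use~\eqref{eq:weights}. Multiplying by the
indicator function of $Q_I$ or of its complement can increase the oscillation
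only for the at most $J$ ancestors of $I$, where it remains $O(A)$.
\end{proof}

\subsection{The damping polynomial}

A level $j\ge1$ is \emph{coarse} if $2^j\le N/\Gamma$. A sample is \emph{bad} if
it is at most $2^{-j}/(16M)$ turns away from a cut of a coarse level $j$, and it
is \emph{good} otherwise. Let $\delta_I(x)$ be the distance in turns from $x$ to
the endpoints of $I$, with $\delta_\T=1$. Then
\begin{equation}
\label{eq:good}
\delta_I(x)\ge\rho_I/(2\Gamma)\qquad\text{for every good sample $x$ and every node $I$.}
\end{equation}
Indeed, if the level $j\ge1$ of $I$ is not coarse, then
$\delta_I(x)\ge1/(2N)>\rho_I/(2\Gamma)$. If it is coarse, each endpoint of $I$
is within $1/(2N)\le\rho_I/(2\Gamma)$ turns of a cut of level $j$, and $x$ is
more than $\rho_I/(16M)$ turns away from this cut.

We now build a polynomial that is very small on the bad samples. Let
\[
\varphi(y)=\frac1M\Bigl(1+2\sum_{a=1}^{M-1}\Bigl(1-\frac aM\Bigr)y^a\Bigr).
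\]
Its coefficients are positive, unimodal, at most $2/M$, and add up to $1$. Its
real part on $\T$ is a multiple of the Fej\'er kernel. So for $y\in\T$ we have
\[
\operatorname{Re}\varphi(y)\ge0,\qquad
|\varphi(y)|\le\min\Bigl(1,\frac4{M|1-y|}\Bigr),\qquad
|\varphi(y)-1|\le M|y-1|.
\]
With $y_{j,\pm}(z)=(z\,\ee(\mp\beta))^{2^j}$, we define
\[
\Psi(z)=\Lambda^9\sum_{j\text{ coarse}}\sum_\pm\varphi(y_{j,\pm}(z)),
\qquad\psi=(1-\Psi/R)^R.
\]
If there is no coarse level, then $\Psi=0$ and $\psi=1$. Both polynomials have
real coefficients, $\deg\Psi<MN/\Gamma$ and $\deg\psi<N$. On the unit disk we
have $|\Psi|\le\Lambda^{10}$, and $|\Psi'|\le N\Lambda^{-10}$ by Bernstein's
inequality. So $\log\psi=R\log(1-\Psi/R)$ satisfies
$|\log\psi+\Psi|\le|\Psi|^2/R\le\min(1,|\Psi|)$. Since
$0\le\Psi(0)\le\Lambda^{-5}$, we get $1/2\le\psi(0)\le1$. On $\T$ we get
\begin{equation}
\label{eq:psi}
|\psi|\le e,\qquad|\log\psi|\le2|\Psi|,\qquad|(\log\psi)'|\le2N\Lambda^{-10},
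\qquad|\psi(x)|\le e^{1-\Lambda^9/2}\ \text{if $x$ is bad.}
\end{equation}

For $z\in\T$, let $\sigma(z)=\operatorname{Im}\log\psi(z)$ and
$S(z)=ze^{-2\ii\sigma(z)/N}$. The angle $2\sigma/N$ and its derivative along
$\T$ are $O(\Lambda^{-10})$; for the angle, note that $N\ge\Gamma$ unless
$\Psi=0$. So $S$ is a diffeomorphism of $\T$. Let $T$ be its inverse, extended
to $\C$ by $T(ty)=tT(y)$ for $t\ge0$. Then $T$ commutes with conjugation, and
\begin{equation}
\label{eq:lip}
\zeta\mapsto T(\zeta)-\zeta\quad\text{is $O(\Lambda^{-10})$-Lipschitz on $\C$.}
\end{equation}

The reason for this choice of $S$ is the following identity, familiar from the
Bernstein--Szeg\H o polynomials~\cite[\S2.6]{Sz75}. The polynomial
$E(X)=\psi(X)+X^N\psi(1/X)$ has degree $N$ and leading coefficient $\psi(0)$,
and
\begin{equation}
\label{eq:E}
E(z)=\psi(z)\,(1+S(z)^N)\qquad\text{for $z\in\T$.}
\end{equation}
Thus its set of roots is $\mathcal E=T(\mathcal E_0)$, where $\mathcal E_0$ is
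the set of roots of $X^N+1$. The points of $\mathcal E$ are more than $2/N$
apart, and a leaf contains at most two of them.

Let $n_I$ be the number of samples in $I$. If $I$ goes from $z_1$ to $z_2$, then
$\#(\mathcal E\cap I)$ is within $1$ of
$N|S(I)|/(2\pi)=n_I-(\sigma(z_2)-\sigma(z_1))/\pi$. Since $\Psi$ is a sum of
$\Lambda^{O(1)}$ explicit monomials, we can compute in $\Lambda^{O(1)}$ bit
operations an integer $e_I$ such that
\begin{equation}
\label{eq:eI}
|e_I-\#(\mathcal E\cap I)|\le2,\qquad|e_I-n_I|=O(\Lambda^{10}).
\end{equation}
We take $e_\T=N$ and $e_{\bar I}=e_I$.

\subsection{Admissible tuples}

\begin{Definition}
The \emph{sites} of a node $I$ are the points of $C_I$ of the form
$x_I\exp((a\rho_I+\ii b|I|)/H)$, with $a,b\in\Z$ and $a\ne0$, whose argument is
not an endpoint of $I$. Let
\[
\mathcal C=\K\cap\{e^{a/\Lambda}\ee(b/\Lambda)\mid a,b\in\Z,\ |a|\le A\Lambda\}.
\]
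A tuple $\vp\in\K[X]^\ell$ is \emph{admissible} for the shift $\beta$ if each
$p_i$ has degree $d_i$, its leading coefficient is in $\mathcal C$, its roots
are sites, and for every node $I$ its number of roots in $Q_I$ differs from
$e_I$ by at most $A$.
\end{Definition}

A node has $\Lambda^{O(1)}$ sites, all at distance at least $\rho_I/(2H)$ from
$\T$. The first property of admissible tuples is that their values at the bad
samples never need to be computed.

\begin{Lemma}
\label{lem:bad}
If $\vp$ is admissible and $x$ is a bad sample, then $|p_i(x)|\le1/\Lambda$ for
all $i$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:sum} with $Z'=\mathcal E$ and $K=A+2$,
\[
|p_i(x)|\le e^{O(A^2J^2)}\prod_{y\in\mathcal E}\max(|x-y|,1/N).
\]
If no point of $\mathcal E$ is within $1/N$ of $x$, the product is
$|E(x)|/\psi(0)\le4|\psi(x)|$. Otherwise there is exactly one such point $y$,
and the product is the value at $x$ of $|E(z)/(z-y)|/(N\psi(0))$. Since
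$|1+S(z)^N|=|S(z)^N-S(y)^N|=O(N|z-y|)$, it is again $O(|\psi(x)|)$
by~\eqref{eq:E}. With~\eqref{eq:psi}, we get
$|p_i(x)|\le e^{O(\Lambda^8)-\Lambda^9/2}$.
\end{proof}

The second property is that we lose almost nothing by considering only
admissible tuples.

\begin{Lemma}
\label{lem:exists}
Let $\vp\in\mathcal G_k$ with $\|\vp\|\le1$. There exist a shift and a tuple of
$\mathcal G_k$, admissible for this shift, at distance $O(1/\Lambda)$ from
$\vp$.
\end{Lemma}
\begin{proof}
Let $\vq$ be given by Theorem~\ref{thm:flat} with $\delta=1/\Lambda$, so that
$B=O(\Lambda)$. Let $q=c\prod_{\zeta\in Z}(X-\zeta)$ be one of its components.
We have $Z\subset Q_\T$ and $|d_i-N|\le\Lambda$. An arc $I'$ of length
$O(\rho)$, with $\rho\le1$, is a disjoint union of $O(1)$ arcs of length at most
$\rho$. So for such an arc,
\begin{equation}
\label{eq:count}
\#(Z\cap Q(I',\rho))=N|I'|/(2\pi)+O(\Lambda^2).
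\end{equation}

\emph{Moving the roots.}
For any shift, let $\tilde q=c\,\psi(0)\prod_{\zeta\in Z}(X-T(\zeta))$. The same
map $T$ is used for all the components, so $\tilde\vq\in\mathcal G_k$. Let
$z\in\T$ and $y=S(z)$, and assume that $y\notin Z\cup\mathcal E_0$. Let
\[
G(\zeta)=\log\frac{T(y)-T(\zeta)}{y-\zeta},\qquad G(y)=0.
\]
By~\eqref{eq:lip}, we have $|G|=O(\Lambda^{-10})$ and
$|G(\zeta)-G(\zeta')|=O(\Lambda^{-10}|\zeta-\zeta'|/|y-\zeta|)$. So
$\osc_{Q_I}G=O(\Lambda^{-10}w_I(y))$. By~\eqref{eq:count},
Lemma~\ref{lem:sum} applies to $Z$ and $\mathcal E_0$ with $K=A$, and it gives
\[
\frac{\tilde q(z)}{E(z)}
=\frac{q(y)}{y^N+1}\exp\Bigl(\sum_ZG-\sum_{\mathcal E_0}G\Bigr)
=\frac{q(y)}{y^N+1}\bigl(1+O(\Lambda^{-5})\bigr).
\]
With~\eqref{eq:E}, we obtain for almost all $z\in\T$
\begin{equation}
\label{eq:transport}
\tilde q(z)=\psi(z)\,q(S(z))\,\bigl(1+O(\Lambda^{-5})\bigr).
\end{equation}

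\emph{Choosing the shift.}
Let $W=\{z\in\T\mid|\Psi(z)|>1/\Lambda\}$. By~\eqref{eq:psi} we have
$|S(z)-z|\le4|\Psi(z)|/N$. Outside $W$, it follows that
$\psi(z)=1+O(1/\Lambda)$, and that $|q(S(z))-q(z)|=O(q^*(z)/\Lambda)$ by the
Schwarz lemma on $D(z,1/N)$. So $|\tilde q-q|=O(q^*/\Lambda)$ outside $W$. On
$W$, we only use $|\tilde q|=O(|q\circ S|)$. By Lemma~\ref{lem:maximal},
\[
\|\tilde q-q\|^2=O(\Lambda^{-2})+O\Bigl(\int_{W\cup S(W)}|q|^2\Bigr).
\]
If $z\in W$, then $|\varphi(y_{j,\pm}(z))|>\Lambda^{-11}$ for some coarse $j$
and some sign, so $|y_{j,\pm}(z)-1|<4\Lambda^{-4}$. Replacing $z$ by $S(z)$
changes $y_{j,\pm}(z)$ by at most $4\Lambda^{10}/\Gamma$. Hence $W\cup S(W)$ is
contained in
\[
W_\beta=\{z\in\T\mid|y_{j,\pm}(z)-1|<5\Lambda^{-4}
\text{ for some $1\le j\le J$ and some sign}\}.
\]
Fix $z$, $j$ and the sign. When the shift varies, the values of $y_{j,\pm}(z)$
are at least $4/P>10\Lambda^{-4}$ apart, since $P$ is odd. So $z\in W_\beta$ for
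at most $2J$ of the $P-1$ shifts. By averaging, there is a shift such that
$\sum_i\int_{W_\beta}|q_i|^2=O(J/P)=O(\Lambda^{-2})$. For this shift,
$\|\tilde\vq-\vq\|=O(1/\Lambda)$.

\emph{Rounding.}
We move each root $\zeta$ of $\tilde\vq$ to a site $\zeta e^{\theta_\zeta}$ of
its cell $C_I$, with $|\theta_\zeta|=O(\rho_I/H)$. Equal roots go to the same
site, so the tuple stays in $\mathcal G_k$. If $\K=\R$, we do this for the roots
of the upper half-plane, we move their conjugates symmetrically, and we move the
real roots to real sites. A root whose argument is an endpoint of an arc may
then go to an adjacent cell of the same level.

In all cases, the new number of roots in $Q_I$ lies between the numbers of roots
of $q$ in $Q(I',\rho_I)$ for $I'$ the interior and the closure of $S(I)$, when
$I\ne\T$. By~\eqref{eq:count} it is $e_I+O(\Lambda^2)$, and this also holds for
$I=\T$. So the counting condition of admissibility is satisfied. By
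Lemma~\ref{lem:sum}, each cell receives $O(A)$ roots of each component.

To bound the effect of the rounding, let $q_\tau$ be the polynomial with the
same leading coefficient as $\tilde q$ and with roots
$\zeta_\tau=\zeta e^{\tau\theta_\zeta}$, for $0\le\tau\le1$. A root received by
$C_I$ stays in the closure of $C_I$. For such a root and for $z\in\T$, we claim
that
\[
\rho_I\,|\zeta_\tau|\,\Bigl|\frac{q_\tau(z)}{z-\zeta_\tau}\Bigr|
=O\bigl(w_I(z)\,q_\tau^*(z)\bigr).
\]
For $I=\T$, this follows from $|\zeta_\tau|\le3|z-\zeta_\tau|$. For $I\ne\T$ and
$|z-\zeta_\tau|\ge\rho_I/3$, it follows from
$\rho_I+|z-x_I|=O(|z-\zeta_\tau|)$. In the remaining case, $I$ is a leaf,
$\rho_I\le1/N$ and $w_I(z)\ge1/13$, and the maximum principle on $D(z,1/N)$
bounds $|q_\tau(z)/(z-\zeta_\tau)|$ by $2Nq_\tau^*(z)$.

Summing over the roots with~\eqref{eq:weights}, we get
$|\partial_\tau q_\tau|=O(AJ^2/H)\,q_\tau^*$ on $\T$. By
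Lemma~\ref{lem:maximal}, $\|\partial_\tau q_\tau\|=O(\|q_\tau\|/\Lambda)$, and
Gr\"onwall's lemma shows that $\tilde q$ changes by $O(1/\Lambda)$. Finally, the
leading coefficient $c\,\psi(0)$ can be rounded to an element of $\mathcal C$
with a relative error $O(1/\Lambda)$.
\end{proof}

\section{The data structure}
\label{sec:sketch}

\subsection{Labelings}

A cell may contain a number of roots polynomial in $\Lambda$, which is too many
to enumerate at once, so we will choose the roots one by one. We replace each
node $I$ by a chain of $6\ell A$ \emph{vertices}, and we attach the chains of
its children to the last one. If $I$ is a leaf, we attach instead one more
vertex of $I$, called \emph{terminal}. The first vertex of $\T$ is the
\emph{top} vertex.

A \emph{label} of a non-terminal vertex $\nu$ of $I$ is a pair $(g,V)$, where
$V\subset\{1,\dots,\ell\}$ and $g=X-\zeta$ for a site $\zeta$ of $I$. If
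$\K=\R$ and $I=\bar I$, we take instead for $g$ the minimal polynomial of a site
over $\R$. We let $\phi_{\nu,i}=g$ if $i\in V$ and $\phi_{\nu,i}=1$ otherwise.
The \emph{score} of the label is $\deg g$ if $V=\{1,\dots,\ell\}$ and $0$
otherwise. A terminal vertex has a single label, of score $0$, with
$\phi_{\nu,i}=1/(X-x_I)$ and $\deg\phi_{\nu,i}=-1$.

A \emph{labeling} consists of a label for each vertex and of constants
$c_1,\dots,c_\ell\in\mathcal C$. If $\K=\R$, we require that two distinct
conjugate nodes carry conjugate labels. A labeling defines the tuple
\[
p_i=c_i\,(X^N-1)\prod_\nu\phi_{\nu,i}\in\K[X],
\]
whose GCD has a degree at least equal to the total score. Conversely, an
admissible tuple of $\mathcal G_k$ comes from a labeling of score at least $k$.
Indeed, each $p_i$ has at most $5(A+2)\le6A$ roots per cell by
Lemma~\ref{lem:sum}. We use the full set $V$ for the roots of the GCD,
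singletons for the roots of the cofactors, and $V=\emptyset$ for the remaining
vertices.

For a vertex $\nu$ and an index $i$, that we now omit, let $\Fout_\nu$ be the
product of the $\phi_{\nu'}$ over the subtree of $\nu$, including $\nu$. Let
$\Fin_\nu$ be $c$ times the product over all the other vertices. With $\nu'$ and
$\nu''$ ranging over the children of $\nu$, we have the local relations
\begin{equation}
\label{eq:rel}
\Fout_\nu=\phi_\nu\prod_{\nu'}\Fout_{\nu'},\qquad
\Fin_{\nu'}=\Fin_\nu\,\phi_\nu\prod_{\nu''\ne\nu'}\Fout_{\nu''},\qquad
\Fin_\nu=c\ \text{ if $\nu$ is the top vertex.}
\end{equation}
If $\nu$ is the terminal vertex of the leaf of a sample $x$, then
\begin{equation}
\label{eq:value}
p(x)=N\bar x\,\Fin_\nu(x).
\end{equation}

\subsection{Sketches}

For a node $I$, consider the samples $x$ with $\delta_I(x)\ge\rho_I/(2\Gamma)$.
Those in $I$ form the set $\operatorname{int}(I)$, and the others form the set
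$\operatorname{ext}(I)$. By~\eqref{eq:good}, these two sets contain all the good
samples. We cut them into \emph{pieces}, which are runs of consecutive samples.
Each piece has a local variable $v$, with $|v|\le1$ on the arc that it spans.
\begin{itemize}
\item The samples at least $11\rho_I$ turns away from $x_I$, if any, form the
\emph{far} piece of $\operatorname{ext}(I)$. Its variable is
$v=44\rho_I/(z-x_I)$.
\item Each other piece contains a sample $y$ such that all its samples are
within $r/7$ turns of $y$, where $r=\min(\rho_I,\delta_I(y))/20$. Its variable
is $v=(z-y)/r$. As an exception, if $I$ is a leaf, we take $r=\rho_I/(20H)$ for
the piece $\operatorname{int}(I)=\{x_I\}$.
\end{itemize}
The radii can be taken to grow geometrically away from the endpoints of $I$, so
$O(\log\Gamma)=O(\mu)$ pieces suffice. We choose conjugate pieces for distinct
conjugate nodes. Let $n_0=O(\mu)$ be a large enough integer.

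\begin{Definition}
An \emph{inner} (resp.\ \emph{outer}) \emph{sketch} on $I$ gives, for each piece
of $\operatorname{int}(I)$ (resp.\ $\operatorname{ext}(I)$), a polynomial $g$ of
degree at most $n_0$, with coefficients in $2^{-n_0}\Z[\ii]$ of modulus at most
$2^{n_0}$. An outer sketch also has an \emph{exponent} $a\in\Z$ with
$|a|\le2^{n_0}$, and we require $g(0)=0$ on the far piece. The value of the
sketch at $z$ is $(z-x_I)^a\exp g(v)$ on the far piece, and $\exp g(v)$ on the
other pieces.
\end{Definition}

A sketch is thus a piecewise approximation in the manner of~\cite{M21}, applied
to a logarithm. It takes $O(\mu^3)$ bits.

\begin{Lemma}
\label{lem:sketch}
Assume that a labeling defines an admissible tuple, and let $\nu$ be a vertex of
a node $I$. There are sketches whose values are
$\approx_{\varepsilon w_I(x)}\Fin_\nu(x)$ on $\operatorname{int}(I)$ and
$\approx_{\varepsilon w_I(x)}\Fout_\nu(x)$ on $\operatorname{ext}(I)$
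respectively. The exponent of the second one is the number of zeros minus the
number of poles of $\Fout_\nu$.
\end{Lemma}
\begin{proof}
The zeros and poles of $\Fout_\nu$ lie in $Q_I$. Those of $\Fin_\nu$ either have
their argument outside $I$, or are at distance at least $\rho_I/3$ from $\T$
(at least $\rho_I/(2H)$ if $I$ is a leaf). By~\eqref{eq:ray} and
$Q_I\subset D(x_I,11\rho_I)$, they satisfy $|v|\ge4$ for each piece on which we
approximate the function. So on each piece, the function has exactly the form
required for a sketch, with a function $g$ holomorphic for $|v|<4$, and with
$g(0)=0$ on the far piece.

By~\eqref{eq:eI}, Lemma~\ref{lem:sum} applies to the roots of $p$ and to
$Z'=\Omega$, with $K=O(\Lambda^{10})$. In particular the exponent is
$O(\Lambda^{10})$. Let $z$ be a point with $|v|=3$. It satisfies $|z|\le10$, and
it is at distance more than $e^{-A}$ from the zeros and poles of the function.
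Take $G(\zeta)=\log\max(|z-\zeta|,e^{-A})$, restricted to $Q_I$ for $\Fout_\nu$
and to its complement for $\Fin_\nu$. The logarithm of the modulus of the
function at $z$ differs from $\sum_ZG-\sum_\Omega G$ only by $\log|c|$, and by
the terms of the $O(A)$ roots held above $\nu$ in the chain of $I$. Each of
these is $O(A)$. So $|\operatorname{Re}g|=O(\Lambda^{15})$ for $|v|=3$.

It follows that the Taylor coefficient of order $n$ of $g$ is
$O(\Lambda^{15}3^{-n})$, if we choose $|\operatorname{Im}g(0)|\le\pi$. We
truncate $g$ at degree $n_0$ and we round its coefficients. For a suitable
$n_0=O(\mu)$, the error is at most $\varepsilon/100$ for $|v|\le1$, and at most
$\varepsilon|v|/100$ on the far piece. To conclude, $|v|\le45w_I$ on the far
piece, and $w_I\ge1/100$ on the others.
\end{proof}

The decay of the error with $w_I$ is needed, since the errors of all the
vertices will add up. We now show that the relations~\eqref{eq:rel} can be
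checked on sketches without visiting all the samples. Consider a vertex $\nu$ of
a node $I$ with a label, and arbitrary sketches for $\nu$ and its children. We
say that they are \emph{$\lambda$-consistent} if each relation
of~\eqref{eq:rel} holds for the sketches with
$\approx_{\lambda\varepsilon w_I(x)}$ instead of equality, at every sample $x$
where all its terms are defined.

\begin{Lemma}
\label{lem:test}
Assume that the exponents satisfy $a_\nu=\deg\phi_\nu+\sum_{\nu'}a_{\nu'}$.
There is a deterministic test, using $\Lambda^{O(1)}$ bit operations, that
accepts all the $50$-consistent sketches and accepts only $100$-consistent
sketches.
\end{Lemma}
\begin{proof}
For one relation, the samples concerned form $O(\mu)$ runs on which each sketch
is given by a single formula. Let $\Phi$ be the quotient of the two sides on the
arc spanned by a run. We claim that
\[
|\Phi'/\Phi|\le\Lambda^{O(1)}w_I^2/\rho_I.
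\]
For $|z-x_I|\le100\rho_I$, this holds since the radii of the pieces, and the
distance from $z$ to the zeros and poles of $\phi_\nu$, are at least
$\rho_I/\Lambda^{O(1)}$. Otherwise, only the first relation is concerned, and
$z$ is in the far piece of all its sketches. Then $\Phi$ is a product of $O(1)$
factors $\exp(\pm g(v))$, and of $O(1)$ factors $(z-y)^a$ with
$y\in D(x_I,11\rho_I)$ whose exponents add up to zero. So
$|\Phi'/\Phi|\le\Lambda^{O(1)}\rho_I/|z-x_I|^2$, which proves the claim.

For a constant $C$, select samples such that each sample $x$ is within
$\Lambda^{-C}\rho_I/w_I(x)$, along its run, of a selected one. This takes
$O(J\Lambda^C)$ samples per run. For $C$ large enough, $\log\Phi$ changes by at
most $\varepsilon w_I(x)$ between the two points, and $w_I$ changes by at most
one percent. It is thus enough to evaluate $\log\Phi$ modulo $2\pi\ii$ at the
selected samples, with an error at most $\varepsilon w_I$, and to compare its
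modulus with $75\varepsilon w_I$. Each evaluation involves elementary functions
at a precision of $\Lambda^{O(1)}$ bits.
\end{proof}

\section{Approximate GCD}
\label{sec:algorithm}

\subsection{The algorithm}

To avoid a convolution on the degrees at each node, we put the rounded value of
the objective in the state and we maximize the score, as in the approximation
schemes for the knapsack problem~\cite{IK75}. A \emph{budget} is a number
$(1+\Lambda^{-2})^a/(N\Lambda^2)\le4$, where $a\ge0$ is an integer. There are
$\Lambda^{O(1)}$ budgets. A \emph{state} of a vertex $\nu$ consists of a budget
$\kappa_\nu$ and, for each $i$, of an inner sketch and an outer sketch with
exponent $a_{\nu,i}$.

The state of the terminal vertex of a sample $x$ defines approximate values
$\hat p_i(x)$. If $x$ is good, we use~\eqref{eq:value} with the inner sketch in
place of $\Fin_\nu$. If $x$ is bad, we let $\hat p_i(x)=0$. We set
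\[
\operatorname{cost}(x)=\frac1N\sum_i|f_i(x)-\hat p_i(x)|^2.
\]
The following tests at a vertex $\nu$ of a node $I$ involve only its label, its
state and the states of its children, and the constants $c_i$ if $\nu$ is the
top vertex.
\begin{itemize}
\item[(a)] For each $i$, we have
$a_{\nu,i}=\deg\phi_{\nu,i}+\sum_{\nu'}a_{\nu',i}$. If $\nu$ is the first
vertex of $I$, then $|a_{\nu,i}+n_I-e_I|\le A$. If $\nu$ is the top vertex, then
$a_{\nu,i}+N=d_i$.
\item[(b)] For each $i$, the test of Lemma~\ref{lem:test} accepts.
\item[(c)] If $\nu$ is not terminal, then
$\kappa_\nu\ge\sum_{\nu'}\kappa_{\nu'}$. If it is the terminal vertex of $x$,
we use an approximate comparison, that accepts if
$\kappa_\nu\ge\operatorname{cost}(x)+1/(N\Lambda^2)$ and rejects if
$\kappa_\nu<\operatorname{cost}(x)$.
\end{itemize}
A labeling with a state at each vertex is \emph{accepted} if it passes all the
tests.

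If $\K=\R$ and $I\ne\bar I$, we require that $I$ and $\bar I$ carry conjugate
states as well as conjugate labels, where the conjugate of a sketch $F$ is
$z\mapsto\overline{F(\bar z)}$. The conditions (a), (b) and (c) are symmetric,
so we test them only on the node of the upper half-plane. In the algorithm, when
two children are conjugate, we choose the state of the upper one and we count
its score twice.

\begin{algorithm}
\DontPrintSemicolon
\KwInput{A tuple $\vf$ with $\deg f_i\le d_i$ and $\|\vf\|\le1$, integers $k$ and $m$}
\KwOutput{A nearly optimal tuple $\vp\in\mathcal G_k$ and an approximation of $\Delta_k(\vf)$}
Evaluate the $f_i$ on $\Omega$ with an error at most $(N\Lambda)^{-4}$\;
\For{each shift $\beta$}{
  Compute the tree, the pieces, the bad samples and the integers $e_I$\;
  \For{each vertex $\nu$, from the terminal vertices to the top, and each state $\varsigma$ of $\nu$}{
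    $\operatorname{best}(\beta,\nu,\varsigma)\gets$ maximum of the score of the
    label plus $\sum_{\nu'}\operatorname{best}(\beta,\nu',\varsigma_{\nu'})$,
    over the labels of $\nu$, the states $\varsigma_{\nu'}$ of its children, and
    the constants $c_i$ if $\nu$ is the top vertex, that pass (a), (b) and (c);
    an empty maximum is $-\infty$\;
  }
}
Among the shifts and the states of the top vertex with
$\operatorname{best}\ge k$, select one with the smallest budget $\kappa$\;
Recover a corresponding accepted labeling by backtracking\;
\Return the tuple $\vp$ that it defines, and $\sqrt\kappa$ with an error at most $1/\Lambda$\;
\caption{Approximate GCD}
\label{alg:main}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

Since the tests are local, the algorithm finds the smallest top budget $\kappa$
over all the shifts and all the accepted labelings of score at least $k$. We
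first show that $\kappa$ bounds the true distance, then that a labeling with a
small budget exists, and finally we bound the complexity.

\paragraph{Correctness.}
Consider an accepted labeling of score at least $k$ and top budget $\kappa$, and
the tuple $\vp$ that it defines. By (a), if $\nu$ is the first vertex of $I$,
then $a_{\nu,i}+n_I$ is the number of roots of $p_i$ in $Q_I$. So $\vp$ is
admissible and belongs to $\mathcal G_k$.

Let $x$ be a good sample. By~\eqref{eq:good}, it is in $\operatorname{int}(I)$
for all the nodes that contain it, and in $\operatorname{ext}(I)$ for all the
others. We expand the inner sketch of its terminal vertex with the approximate
relations given by (b). We use the second and third relations
of~\eqref{eq:rel} along the path to the top vertex, and the first relation in
the subtrees that hang from this path. The exact relations would give $p_i(x)$
by~\eqref{eq:value}. Each vertex of a node $I$ is used at most twice, each time
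with an error at most $100\varepsilon w_I(x)$. By~\eqref{eq:weights}, the total
error is $O(\varepsilon AJ^2)=O(1/\Lambda)$, so
\[
\hat p_i(x)=p_i(x)\,(1+O(1/\Lambda)).
\]
For a bad sample, $|\hat p_i(x)-p_i(x)|\le1/\Lambda$ by Lemma~\ref{lem:bad}.
With~\eqref{eq:parseval} and the triangle inequality, we get
\begin{equation}
\label{eq:cost}
\Bigl(\sum_{x\in\Omega}\operatorname{cost}(x)\Bigr)^{1/2}
=\|\vf-\vp\|+O\Bigl(\frac{1+\|\vp\|}\Lambda\Bigr).
\end{equation}
So far we have only used (a) and (b). By (c), the left-hand side is at most
$\sqrt\kappa\le2$. Since $\|\vp\|\le1+\|\vf-\vp\|$, this gives
\begin{equation}
\label{eq:sound}
\Delta_k(\vf)\le\|\vf-\vp\|\le\sqrt\kappa+O(1/\Lambda).
\end{equation}

\paragraph{Optimality.}
Since $\mathcal G_k$ is invariant under scaling, $\Delta_k(\vf)\le1$. Choose a
tuple of $\mathcal G_k$ at distance at most $\Delta_k(\vf)+1/\Lambda$ from
$\vf$. We can assume that its norm is at most $1$, since projecting it on the
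unit ball does not increase this distance. By Lemma~\ref{lem:exists}, there are
a shift and an admissible tuple $\vp'\in\mathcal G_k$ with
$\|\vf-\vp'\|\le\Delta_k(\vf)+O(1/\Lambda)$.

Take a labeling of score at least $k$ that defines $\vp'$, and give to each
vertex the sketches of Lemma~\ref{lem:sketch}. If $\K=\R$, the functions $\Fin$
and $\Fout$ of distinct conjugate nodes are conjugate, so we can choose their
sketches conjugate. Test (a) holds by admissibility. Each relation
of~\eqref{eq:rel} involves one sketch of $\nu$ and at most four sketches of its
children, whose weights are at most $12w_I$. So the sketches are
$49$-consistent, and test (b) holds.

We choose the budgets from the bottom up. At a terminal vertex, we round up
$\operatorname{cost}(x)+1/(N\Lambda^2)$. At the other vertices, we round up the
sum of the budgets of the children, which changes nothing if there is a single
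child. On a path to the top there are at most $J+1$ roundings. So
by~\eqref{eq:cost}, the top budget $\kappa'$ satisfies
\[
\sqrt{\kappa'}\le(1+\Lambda^{-2})^{(J+1)/2}
\Bigl(\sum_x\operatorname{cost}(x)+\Lambda^{-2}\Bigr)^{1/2}
\le\Delta_k(\vf)+O(1/\Lambda).
\]
In particular all these numbers are at most $4$, and the labeling is accepted.
Hence the algorithm finds a budget $\kappa\le\kappa'$. By~\eqref{eq:sound}, both
$\sqrt\kappa$ and $\|\vf-\vp\|$ are within $O(1/\Lambda)$ of $\Delta_k(\vf)$.
For $C_0$ large enough, this error is at most $2^{-m}$.

\paragraph{Complexity.}
The evaluation of the $f_i$ costs $N\Lambda^{O(1)}$ bit operations by
Proposition~\ref{pro:fft}. Its precision is sufficient for (c), where the values
$|\hat p_i(x)|>4\sqrt N$ can be rejected directly. There are $O(\Lambda^3)$
shifts. For each of them, the tree has $O(AN)$ vertices, and it is built with
the integers $e_I$ in $N\Lambda^{O(1)}$ bit operations. A vertex has
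$\Lambda^{O(1)}$ labels, $2^{O(\mu^3)}$ states and at most four children, and
there are $\Lambda^{O(1)}$ choices for the constants $c_i$. Each combination is
tested in $\Lambda^{O(1)}$ bit operations by Lemma~\ref{lem:test}. The
backtracking costs no more than the computation of the tables. The total is
$N2^{O(\mu^3)}$ bit operations, with $N\le d+2$ and
$\mu=O(m+\log(s+2)+\log\log(d+2))$. \qed

\begin{thebibliography}{99}

\bibitem{A98}
S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman
and other geometric problems. \emph{J. ACM}, 45, 1998.

\bibitem{B92}
H.-P.~Blatt. On the distribution of simple zeros of polynomials.
\emph{J. Approx. Theory}, 69, 1992.

\bibitem{CGMY11}
G.~Ch\`eze, A.~Galligo, B.~Mourrain, and J.-C.~Yakoubsohn. A subdivision method
for computing nearest gcd with certification. \emph{Theoret. Comput. Sci.}, 412,
2011.

\bibitem{CGTW95}
R.~M.~Corless, P.~M.~Gianni, B.~M.~Trager, and S.~M.~Watt. The singular value
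decomposition for polynomial systems. In \emph{Proc. ISSAC}, 1995.

\bibitem{EGL97}
I.~Z.~Emiris, A.~Galligo, and H.~Lombardi. Certified approximate univariate
GCDs. \emph{J. Pure Appl. Algebra}, 117--118, 1997.

\bibitem{ET50}
P.~Erd\H os and P.~Tur\'an. On the distribution of roots of polynomials.
\emph{Ann. of Math.}, 51, 1950.

\bibitem{GT01}
S.~A.~Goreinov and E.~E.~Tyrtyshnikov. The maximal-volume concept in
approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 2001.

\bibitem{GR87}
L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73, 1987.

\bibitem{HM85}
D.~S.~Hochbaum and W.~Maass. Approximation schemes for covering and packing
problems in image processing and VLSI. \emph{J. ACM}, 32, 1985.

\bibitem{IK75}
O.~H.~Ibarra and C.~E.~Kim. Fast approximation algorithms for the knapsack and
sum of subset problems. \emph{J. ACM}, 22, 1975.

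\bibitem{KL98}
N.~K.~Karmarkar and Y.~N.~Lakshman. On approximate GCDs of univariate
polynomials. \emph{J. Symbolic Comput.}, 26, 1998.

\bibitem{M21}
G.~Moroz. New data structure for univariate polynomial approximation and
applications to root isolation, numerical multipoint evaluation, and other
problems. In \emph{Proc. FOCS}, 2021. arXiv:2106.02505.

\bibitem{P01}
V.~Y.~Pan. Computation of approximate polynomial GCDs and an extension.
\emph{Inform. and Comput.}, 167, 2001.

\bibitem{S82}
A.~Sch\"onhage. Asymptotically fast algorithms for the numerical multiplication
and division of polynomials with complex coefficients. In \emph{Proc. EUROCAM},
LNCS 144, 1982.

\bibitem{S85}
A.~Sch\"onhage. Quasi-GCD computations. \emph{J. Complexity}, 1, 1985.

\bibitem{SS16}
\'E.~Schost and P.-J.~Spaenlehauer. A quadratically convergent algorithm for
structured low-rank approximation. \emph{Found. Comput. Math.}, 16, 2016.

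\bibitem{Sz75}
G.~Szeg\H o. \emph{Orthogonal Polynomials}. American Mathematical Society,
fourth edition, 1975.

\bibitem{T13}
A.~Terui. GPGCD: an iterative method for calculating approximate GCD of
univariate polynomials. \emph{Theoret. Comput. Sci.}, 479, 2013.
arXiv:1207.0630.

\bibitem{T86}
E.~C.~Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Oxford
University Press, second edition, 1986.

\bibitem{UM17}
K.~Usevich and I.~Markovsky. Variable projection methods for approximate
(greatest) common divisor computations. \emph{Theoret. Comput. Sci.}, 681, 2017.
arXiv:1304.6962.

\bibitem{Z11}
Z.~Zeng. The numerical greatest common divisor of univariate polynomials.
\emph{Contemp. Math.}, 556, 2011. arXiv:2103.04196.

\end{thebibliography}

\end{document}
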